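# Robust k-means: Breakdown by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgogiannis (2016) proved that replacing two observations of a suitable dataset breaks down robust k-means, even when the proximal map of the penalty is unbiased. We give a short counting proof. It covers every unbiased proximal map, every dimension, every $k\ge2$ and every prescribed number $r$ of accepted points with $k+1\le r\le n$, and it applies to every global minimizer. Two replacements are also necessary, provided that some point is rejected and ties are broken in favor of centers of small norm. We add short proofs of the two companion results of that paper: recovery of balanced, separated clusters under limited contamination, and asymptotic consistency (for the centers, when the population minimizer is unique).

## 1 Introduction

Fix data $\mathcal X^n=\{x_1,\dots,x_n\}\subset\mathbb R^p$ and an even, lower semicontinuous penalty $f_\lambda\ge0$ with $f_\lambda(0)=0$. Robust k-means [2, 13] is the problem

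$$
\min_{c_1,\dots,c_k}\ \sum_{i=1}^n\ \min_{1\le l\le k}\ \min_{o_i\in\mathbb R^p}\Big\{\tfrac12\|x_i-c_l-o_i\|^2+f_\lambda(\|o_i\|)\Big\}.\tag{RKM}
$$

The vector $o_i$ absorbs a gross error in $x_i$. For the penalties considered here, a point farther than $\lambda$ from every center is rejected at a fixed price, however remote it is. One might expect this to keep the centers bounded under contamination. The main theorem of Georgogiannis [5, Theorem 1] shows that it does not: two replaced observations can carry a center arbitrarily far away.

Similar effects are known for other methods. García-Escudero and Gordaliza [4] found that the robustness of trimmed k-means depends on the data. Hennig [6, 7] describes how a remote point or tight group captures a component of a Gaussian mixture. Gallegos and Ritter [3] computed universal breakdown points for a trimmed criterion.

The proof in [5] adapts Ritter's argument for trimming [10, Theorem 2.9]. It invokes a combinatorial lemma that sorts the partitions of $r$ accepted points into two kinds. It then excludes one kind by distance estimates and a limit in a separation parameter.

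We keep the configuration of [5, 10], which consists of a core, some isolated points and a remote pair. We make the core and the pair so tight that fitting all their points costs less than one rejection. A minimizer must then reject as few points as possible, and it only remains to count. No classification of partitions and no limit is needed. The argument also proves that exactly $r$ points are accepted. This matters because in (RKM), unlike in trimming, $r$ is an output of the optimization.

Section 2 describes the loss, Section 3 treats breakdown and recovery, and Section 4 treats consistency. All proofs are in the appendix, and none relies on a result of [5]. The proof of the main theorem is in A.3.

## 2 Preliminaries

For $t\ge0$, the Moreau envelope of the penalty is

$$
\phi(t)=\min_{s\ge0}\big\{\tfrac12(t-s)^2+f_\lambda(s)\big\}.
$$

The proximal map $P(t)$ selects a minimizing $s$. We call it *unbiased*, with threshold $\lambda>0$, if

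$$
P(t)\le t\ \text{ for all }t\ge 0,\qquad P(t)=t\ \text{ for }t>\lambda,
$$

and $P$ is not the identity. (The identity gives $\phi\equiv0$.) This covers the unbiased maps of [5], among them hard thresholding, for which $\phi(t)=\frac12\min\{t^2,\lambda^2\}$. It also covers Tukey's biweight. We assume throughout that $P$ is unbiased and that $\lambda$ is fixed.

We need only the following familiar properties of the loss; compare [5, Corollary 2] and [12].

**Lemma 1.** *The function $\phi$ is nondecreasing and $\lambda$-Lipschitz, satisfies $\phi(0)=0$, and equals a constant $M>0$ on $[\lambda,\infty)$.*

Since $\min_{\|o\|=s}\|u-o\|=\big|\|u\|-s\big|$, problem (RKM) asks for centers $C=(c_1,\dots,c_k)$ that minimize the risk

$$
R_n(C)=\sum_{i=1}^n\phi\big(d(x_i,C)\big),\qquad d(x,C)=\min_l\|x-c_l\|.
$$

*Optimal* always means globally optimal. Optimal centers exist, because $R_n$ is continuous and does not increase when the centers are projected onto the convex hull of the data.

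A point $x$ is *accepted* if $d(x,C)\le\lambda$ and *rejected* otherwise. Every point costs at most $M$, and a rejected point costs exactly $M$.

## 3 On the breakdown point of robust k-means

### 3.1 Universal breakdown point

When several solutions are optimal, we report one that minimizes $\max_l\|c_l\|$. Such a solution exists because the optimal solutions form a nonempty closed set. This rule is needed only for the lower bound on the breakdown point.

**Definition 1** (after [3, 5])**.** Given $\mathcal X^n$, consider all datasets that arise by replacing $m$ of its points and on which the reported solution accepts exactly $r$ points. If the reported centers are unbounded over these datasets, (RKM) *breaks down* under $m$ replacements. The *universal breakdown point* $\beta(n,r,k)$ is the least $m/n$ for which this happens for some $\mathcal X^n$.

We first consider one replacement; compare [5, Proposition 2].

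**Proposition 1.** *Let $F$ be a nonempty dataset and let $y\in\mathbb R^p$. If some optimal solution for $F\cup\{y\}$ rejects a point, then some optimal solution has all its centers within distance $\lambda$ of $F$.*

With two replacements, no rule for breaking ties helps.

**Theorem 1** (Breakdown under two replacements)**.** *Let the proximal map be unbiased, and let $k\ge2$ and $k+1\le r\le n$. There exist $\varepsilon>0$ and a set $F\subset\mathbb R^p$ of $n-2$ distinct points with the following property. Whenever*

$$
0<\|y_1-y_2\|\le\varepsilon,\qquad d(y_1,F)>2\lambda,\qquad d(y_2,F)>2\lambda,
$$

*every optimal solution for $F\cup\{y_1,y_2\}$ accepts exactly $r$ points, including $y_1$ and $y_2$. In particular, (RKM) breaks down under two replacements.*

This contains Theorem 1 of [5], whose proof treats $r\ge k+2$.

Suppose now that $r<n$. Under one replacement, Proposition 1 bounds the norms of the reported centers by $\lambda+\max_i\|x_i\|$. Together with Theorem 1, this determines the breakdown point.

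**Corollary 1.** *For an unbiased proximal map, $k\ge2$ and $k+1\le r<n$, and with ties broken as above, $\beta(n,r,k)=2/n$.*

**Example 1.** The lower bound needs both the condition $r<n$ and a rule for ties. Take $k=2$ and two points at distance $\varepsilon>0$, where $\phi(\varepsilon)<M$, and add a remote point $y$. The optimal risk is below $M$, so every optimal solution accepts $y$.

Now add a point $z$ at distance more than $2\lambda$ from the other three. The optimal risk is below $2M$, so one center serves the close pair. The second center can be placed at $z$ or at $y$ with equal risk.

### 3.2 Restricted robustness for well-clustered data

Large, separated clusters do withstand contamination. The next result is Theorem 2 of [5], which builds on Ben-David and Haghtalab [1]. Our proof keeps their idea of weighing clusters that have no center against clusters that have several. It expresses that idea as one inequality per cluster.

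**Theorem 2** (Restricted robustness)**.** *Let the proximal map be unbiased. Let the data consist of $m$ arbitrary points and a set $\mathcal I=B_1\cup\dots\cup B_k$, where $B_l$ lies in the closed ball of radius $a$ about $b_l$ and $0<\rho_1|\mathcal I|\le|B_l|\le\rho_2|\mathcal I|$. Suppose that $\|b_l-b_j\|\ge v$ for $l\ne j$, that $4a<v\le2\lambda$, and that*

$$
mM<\gamma:=|\mathcal I|\big(\rho_1\phi(v/2-2a)-(\rho_1+\rho_2)\phi(a)\big).
$$

*Then the centers of any optimal solution can be numbered so that each point of $B_l$ is accepted and has $c_l$ as its unique nearest center.*

## 4 On the consistency of robust k-means

Let $x_1,x_2,\dots$ be independent with law $\mu$. Put $R(C)=\int\phi(d(x,C))\,d\mu(x)$, and let $R^*$ be its infimum over nonempty sets of at most $k$ points.

**Theorem 3** (Consistency)**.** *Let the proximal map be unbiased, let $k\ge1$, and let $\hat C_n$ be optimal for $x_1,\dots,x_n$. For every probability measure $\mu$ on $\mathbb R^p$, almost surely $R(\hat C_n)\to R^*$. If exactly one set $C^*$ of at most $k$ points attains $R^*$, then almost surely $\hat C_n\to C^*$ in Hausdorff distance.*

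For measurably chosen $\hat C_n$, bounded convergence also gives $\mathbb E R(\hat C_n)\to R^*$.

The proof of [5, Theorem 3] uses Vapnik–Chervonenkis theory and Pollard's localization of the centers [8]. Ours uses two classical devices, both written out in A.5: discretizing an equicontinuous class, as in Ranga Rao [9], and allowing centers to tend to infinity, as in Wald-type consistency proofs. It is purely asymptotic and does not give the finite-sample tail bound derived in [5].

## 5 Conclusions

When groups of points are tight and far apart, robust k-means with an unbiased proximal map serves $k$ largest groups. A remote pair therefore takes a center from an isolated observation, whereas a single remote point only ties with it. This explains the value $2/n$ in Corollary 1.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The function $t\mapsto\max_{s\ge0}\{ts-s^2/2-f_\lambda(s)\}$ is finite and convex on $\mathbb R$. At $t\ge0$ it equals $t^2/2-\phi(t)$ and has $P(t)$ as a subgradient. For a finite convex function on $\mathbb R$, any selection of subgradients is nondecreasing and integrates to the increments of the function [11, §24]. Since $\phi(0)=0$,

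$$
\phi(t)=\int_0^t\big(u-P(u)\big)\,du.
$$

The integrand lies in $[0,\lambda]$ and vanishes for $u>\lambda$. Some $t_0$ has $P(t_0)<t_0$, and by monotonicity of $P$ the integrand is positive on $(P(t_0),t_0)$. Hence $M>0$. ∎

### A.2 Proof of Proposition 1

*Proof.* Let $C$ be optimal and let $z$ be a rejected point. Call a center *remote* if it is farther than $\lambda$ from $F$. We may assume that there is one. Moving a remote center cannot raise the cost of any point of $F$.

If $y$ were rejected, or if two centers were remote, we could move a remote center to $z$ without raising the cost of $y$. This would save at least $M$, contradicting optimality.

So $z\in F$ and exactly one center is remote. Moving it to $z$ saves $M$ at $z$ and loses at most $M$ at $y$. The new solution is optimal and has no remote center. ∎

### A.3 Proof of Theorem 1

*Proof.*

1. *Construction.* Choose $\varepsilon>0$ with $r\phi(\varepsilon)<M$. Let $F$ consist of a core of $r-k$ points, of diameter at most $\varepsilon$, and $n-r+k-2$ singletons. Place these groups more than $2\lambda$ apart. The pair $Y=\{y_1,y_2\}$ is one more group, also more than $2\lambda$ from the others. Let $C$ be optimal for $F\cup Y$.

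2. *At least $r$ points are accepted.* Compare $C$ with centers placed at a core point, at $y_1$ and at $k-2$ singletons. These groups contain $r$ points, so
$$
R_n(C)\le r\phi(\varepsilon)+(n-r)M<(n-r+1)M.
$$
Each rejection costs $M$, so $C$ rejects at most $n-r$ points.

3. *The pair is among them.* No center is within $\lambda$ of two groups, so the accepted points lie in at most $k$ groups. Count one point for each group, $r-k-1$ more for the core, and one more for $Y$. These groups thus contain at most $r$ points, and at most $r-1$ if $Y$ is not one of them. By step 2, they include $Y$, they contain exactly $r$ points, and all their points are accepted.

In particular, some center has norm at least $\|y_1\|-\lambda$. Take $\mathcal X^n=F\cup Y$ for one admissible pair, and replace that pair by arbitrarily distant translates. ∎

### A.4 Proof of Theorem 2

*Proof.* Since $\gamma>0$, we have $\phi(v/2-2a)>\phi(a)$, and hence $v/2-a>2a$. Let $C$ be optimal, and let $k_l$ count its centers at distance less than $v/2$ from $b_l$. Then $\sum_lk_l\le k$. Put

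$$
w_l=\min_c\sum_{x\in B_l}\phi(\|x-c\|),\qquad E_l=\sum_{x\in B_l}\phi(d(x,C))-w_l,\qquad\tau=\rho_2|\mathcal I|\phi(a).
$$

We have $w_l\le|B_l|\phi(a)\le\tau$. Comparing $C$ with centers that attain $w_1,\dots,w_k$ gives $\sum_lE_l\le mM<\gamma$.

Call $l$ *unserved* if $d(b_l,C)\ge v/2-a$; this holds in particular when $k_l=0$. We claim that

$$
E_l\ge\tau(1-k_l)+\gamma\,\mathbf 1\{l\text{ is unserved}\}.\tag{1}
$$

- If $l$ is unserved, then $E_l\ge\rho_1|\mathcal I|\big(\phi(v/2-2a)-\phi(a)\big)=\tau+\gamma$.
- If $l$ is served and $k_l\ge2$, then $E_l\ge-w_l\ge-\tau$.
- If $l$ is served and $k_l=1$, project that center onto the closed ball of radius $a$ about $b_l$. Its distance to each $x\in B_l$ does not grow and is now at most $2a$. All other centers are at least $v/2-a>2a$ from $x$. So the projected center is within $d(x,C)$ of each $x\in B_l$, and $E_l\ge0$.

Summing (1) over $l$ shows that no $l$ is unserved. We can therefore number the centers so that $\|c_l-b_l\|<v/2-a$. For $x\in B_l$ and $j\ne l$, it follows that $\|x-c_l\|<v/2<\|x-c_j\|$. Since $v/2\le\lambda$, the point $x$ is accepted. ∎

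### A.5 Proof of Theorem 3

*Proof.* Let $\mu_n$ be the empirical measure. Each function $h_C(x)=\phi(d(x,C))$ is $\lambda$-Lipschitz with values in $[0,M]$. For an integer $q\ge1$, partition $\mathbb R^p$ into half-open cubes $S$ of diameter $1/q$. Replacing $h_C$ on each cube by its value at the midpoint gives

$$
\Delta_n:=\sup_C\big|\tfrac1nR_n(C)-R(C)\big|\le\frac{2\lambda}q+M\sum_S|\mu_n(S)-\mu(S)|.
$$

The last sum equals $2\sum_S(\mu(S)-\mu_n(S))_+$. It tends to zero almost surely, by the strong law of large numbers for each cube and domination by $\mu(S)$. This holds simultaneously for all $q$, so $\Delta_n\to0$ almost surely. The first claim follows from $R^*\le R(\hat C_n)\le R^*+2\Delta_n$.

Now assume uniqueness, and fix an outcome with $\Delta_n\to0$. Every subsequence has a further subsequence along which each center either converges or tends to infinity in norm. Let $C$ be the set of finite limits. Along this subsequence $h_{\hat C_n}\to h_C$ pointwise, where $h_\emptyset\equiv M$. Bounded convergence gives $\int h_C\,d\mu=R^*$.

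If $C$ had fewer than $k$ points, adding any point to it would give a minimizer, contrary to uniqueness. So $C$ has $k$ points, no center escapes, and $C=C^*$. Every subsequence thus has a further subsequence converging to $C^*$, which proves the second claim. ∎
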